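# In-Context Benign Overfitting Costs One Extra Degree: Sharp Rates for Label-Polynomial Predictors in Noisy Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A model overfits benignly in context if it memorizes its pretraining tasks and still learns new tasks from the prompt. Recent work exhibits this in a feature-selection model whose output is linear in the prompt's labels. We determine how far the effect can be pushed by any predictor that is a polynomial of fixed degree $k$ in those labels, whatever its size or training. The setting is isotropic Gaussian regression in dimension $d$, with fixed positive noise, context length proportional to $d$, and $M\asymp d^\alpha$ pretraining tasks, $\alpha>0$.

The risk on pretraining tasks can approach the noise floor if and only if $\alpha<k$. It can do so together with asymptotically Bayes-optimal risk on new tasks if and only if $\alpha<k-1$. In between, every predictor that approaches the noise floor is asymptotically no better on new tasks than predicting zero. We also find all pairs of polynomial rates at which the two excess risks can vanish together. For $M\asymp d$, degree three is necessary, and an explicit cubic predictor computed from order $d^2$ training prompts attains the best pair of cubic rates.

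## 1 Introduction

In in-context learning (ICL), a model with fixed weights predicts the label of a query from labelled demonstrations. A model pretrained on a finite pool of tasks can be tested in two ways, corresponding to the two modes of ICL separated by Pan et al. (2023).

- **Retrieval (in-distribution, ID).** The prompt comes from a task in the pool. An ideal model identifies the task, and its only error is the noise in the query label.
- **Learning (out-of-distribution, OOD).** The prompt comes from a new task. An ideal model forms the Bayes estimate from the demonstrations.

The paper *In-Context Benign Overfitting: A Feature-Selection Model in In-Context Linear Regression* (ICBO, 2026) asks whether one model can do well in both. It studies linear attention restricted to $p$ of the $d$ features. Using a Gaussian equivalent model, it finds that large $p$ lowers the ID risk while the OOD risk stays comparable to that of the best small model.

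That comparison is between members of one family. It leaves open the comparison with the two ideals: *how close can a single model come to both, and what must be scaled to get there?*

**Contributions.** We answer this question in the noisy isotropic data model of ICBO, for predictors that are polynomials of fixed degree $k$ in the labels and are otherwise arbitrary. The target is the following.

> **Definition 1.** *A sequence of predictors achieves optimal in-context benign overfitting if its ID risk tends to the noise floor and its OOD risk exceeds the Bayes risk by $o(1)$.*

With $M\asymp d^\alpha$ tasks, memorization needs $\alpha<k$, whereas Definition 1 needs $\alpha<k-1$. The gap persists at the level of rates: the best exponent for both excess risks at degree $k$ is the best exponent for retrieval alone at degree $k-1$. Beyond an explicit ID accuracy, all ability to learn new tasks is lost (Theorem 1). We determine the whole region of attainable exponents (Theorem 2), and the sharp order of the constant that transfers errors from ID to OOD prompts (Theorem 3). In the regime of ICBO, no choice of features or training meets Definition 1 at degree one or two, but a cubic predictor built from the same data does (Theorem 4).

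The extra degree has a simple cause. On a new task, a useful predictor must respond to the labels. On a known task, it must ignore their noise. Its *derivative* in the labels must therefore recognize the pool, and that derivative has degree $k-1$.

## 2 Problem Setup

**Data Model.** A prompt for the task $w\in\mathbb R^d$ is $(X,y,x_q)$. The rows of $X\in\mathbb R^{T\times d}$ and the query $x_q$ are independent $\mathcal N(0,I/d)$ vectors. The labels are $y=Xw+\epsilon$ and $y_q=w^\top x_q+\epsilon_q$, with independent $\mathcal N(0,\sigma^2)$ noise and fixed $\sigma>0$.

**Training Data.** The pool $W=(w_1,\dots,w_M)$ consists of independent $\mathcal N(0,I)$ vectors. Each of $N$ training prompts uses an independent uniform draw from the pool. An ID test prompt does the same, and an OOD test prompt uses a fresh $w\sim\mathcal N(0,I)$.

**Learning Model.** A *degree-$k$ predictor* is a measurable function $f(X,y,x_q;W,\xi)$ that is a polynomial of degree at most $k$ in $y$. Here $\xi$ is independent randomness. Training data are a function of $(W,\xi)$, so every training procedure and every $N$ are covered.

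The predictor of ICBO has degree one for every feature subset. A layer of linear attention on the tokens $(x_i,y_i)$ and $(x_q,0)$ has degree at most two at the query, with any number of heads. A stack of $L$ such layers has degree at most $3^L$.

The risks $\mathcal L_{\rm ID}$ and $\mathcal L_{\rm OOD}$ are $\mathbb E(f-y_q)^2$ under the two test laws, averaged over all randomness including the pool. The OOD Bayes predictor is ridge regression, $f_*=x_q^\top(X^\top X+\sigma^2I)^{-1}X^\top y$. The excess risks are

$$\mathcal E_{\rm ID}=\mathcal L_{\rm ID}(f)-\sigma^2,\qquad \mathcal E_{\rm OOD}=\mathcal L_{\rm OOD}(f)-\mathcal L_{\rm OOD}(f_*)=\mathbb E_{\rm OOD}(f-f_*)^2 .$$

Predicting zero has risk $1+\sigma^2$.

## 3 Sharp Rates for ID and OOD Risks

Fix an integer $k\ge1$ and $\alpha,\tau,\mu>0$, and let $d\to\infty$ with

$$T/d\to\tau,\qquad M/d^\alpha\to\mu. \tag{1}$$

Constants $c,C>0$ depend only on $k,\alpha,\tau,\mu,\sigma$, and $d$ is always sufficiently large. With $n,r$ ranging over the positive integers, define

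$$A_k=\max_n\big(\min\{n-\alpha,\ k+1-n\}\big)_+,$$

$$b_k(n,r)=\min\{r(n-\alpha),\ k-n-(r-1)\alpha\},\qquad B_k=\max_{n,r}\,b_k(n,r)_+ .$$

Then $A_k>0$ exactly when $\alpha<k$, and $B_k>0$ exactly when $\alpha<k-1$. For $\beta>0$,

$$\beta\le A_k\iff\lceil\beta\rceil+\lceil\beta+\alpha\rceil\le k+1. \tag{2}$$

**Analysis Framework.** We embed the ID and OOD laws in one family, in which the test task has correlation $t_j$ with $w_j$. The average response of a predictor to its labels is then a symmetric polynomial in $t$. Small ID risk forces many of its Taylor coefficients to be small at each coordinate vector, while OOD learning keeps it away from zero at the origin. We solve the resulting interpolation problem exactly. No Gaussian equivalence principle is assumed.

**Theorem 1** (Lower Bounds). *Under (1), every degree-$k$ predictor satisfies*

$$\text{(a)}\quad \mathcal E_{\rm ID}\ge c\,d^{-A_k},\qquad\qquad \text{(b)}\quad \sqrt{\mathcal L_{\rm OOD}-\sigma^2}\ \ge\ 1-C\sqrt{d^{B_k}\,\mathcal E_{\rm ID}}-e^{-d/2}.$$

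*Some degree-$k$ predictor attains (a) up to a constant factor.*

**Theorem 2** (Retrieval–Learning Frontier). *Assume (1) and let $\beta,\gamma>0$. There are degree-$k$ predictors with $\mathcal E_{\rm ID}=O(d^{-\beta})$ and $\mathcal E_{\rm OOD}=O(d^{-\gamma})$ if and only if $\beta\le A_k$ and some positive integers $n,r$ satisfy*

$$\beta\le b_k(n,r),\qquad \gamma\le n-\alpha .$$

**Corollary 1** (One Extra Degree). *Under (1), the following hold for degree-$k$ predictors.*

1. *$\mathcal E_{\rm ID}\to0$ is attainable if and only if $\alpha<k$. Definition 1 is attainable if and only if $\alpha<k-1$. If $k-1\le\alpha<k$, then $\mathcal E_{\rm ID}\to0$ forces $\liminf\mathcal L_{\rm OOD}\ge1+\sigma^2$.*
2. *For $\beta>0$, both excess risks can be $O(d^{-\beta})$ if and only if $\beta\le A_{k-1}$.*
3. *Subject to $\limsup\mathcal L_{\rm OOD}<1+\sigma^2$, the smallest possible order of $\mathcal E_{\rm ID}$ is $d^{-\min\{A_k,B_k\}}$, and it is attained with $\mathcal E_{\rm OOD}\to0$. This exponent equals $A_{k-1}$ if $k\le5\alpha-3$, and equals $A_k$ if $k\ge5\alpha+4$.*

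By the last item, retaining any OOD ability costs a full degree of retrieval accuracy when $M$ is well above $d^{k/5}$. Well below that scale it costs only a constant factor.

The exponent $B_k$ also measures how closely two models must agree on the pool before they are forced to agree on new tasks. Define

$$\mathcal K(X,W)=\sup_{P\ne0,\ \deg P\le k}\ \frac{\mathbb E_{\rm OOD}[P(y)^2\mid X,W]}{\mathbb E_{\rm ID}[P(y)^2\mid X,W]} .$$

**Theorem 3** (Sharp Transfer Constant). *Under (1), $d^{-B_{k+1}}\mathcal K$ and its reciprocal are bounded in probability. For fixed $\alpha$, the exponent satisfies $B_k=k-2\sqrt{\alpha k}+O(1)$ as $k\to\infty$.*

## 4 Results in the Proportional Regime

ICBO takes $\alpha=1$ and $N\asymp d^2$. Its predictor has the form $x_q^\top\Gamma(X)y$ for a $d\times T$ matrix $\Gamma(X)$, and for this form the obstruction is explicit. Label noise gives $\mathcal E_{\rm ID}\ge\sigma^2\,\mathbb E\|\Gamma\|_F^2/d$. Cauchy–Schwarz, applied to $\mathbb E_{\rm OOD}\langle w-\Gamma y,w\rangle$ and then to $\mathbb E\operatorname{tr}(\Gamma X)$, gives

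$$1-\sqrt{\mathcal L_{\rm OOD}-\sigma^2}\ \le\ \frac{\mathbb E\operatorname{tr}(\Gamma X)}d\ \le\ \frac1\sigma\sqrt{\frac Td\,\mathcal E_{\rm ID}} .$$

This holds for every feature subset and all trained weights. It is consistent with the improvement that ICBO finds, and shows where that improvement must stop. For higher degrees, our theorems give the following at $\alpha=1$.

| $k$ | Best ID exponent | Best ID exponent with OOD learning | Pareto-optimal $(\beta,\gamma)$ |
|---|---|---|---|
| 1 | 0 | 0 | none |
| 2 | 1 | 0 | none |
| 3 | 1 | 1 | (1,1) |
| 4 | 2 | 1 | (1,2) |
| 5 | 2 | 2 | (2,2), (1,3) |
| 6 | 3 | 2 | (2,3), (1,4) |
| 7 | 3 | 3 | (3,3), (2,4), (1,5) |
| 8 | 4 | 4 | (4,2), (3,4), (2,5), (1,6) |

Compatibility of the two modes is not monotone in the degree. A rate-optimal retriever can be Bayes optimal on new tasks at degrees 3 and 5. At degrees 4 and 6 it is asymptotically no better there than predicting zero.

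The constructions for Theorem 2 are given the pool. In the cubic case, the training prompts suffice. Take three disjoint blocks of $T'=\lfloor T/3\rfloor$ demonstrations from training prompt $i$. Let $\hat w_{i,0},\hat w_{i,1},\hat w_{i,2}$ be the sums $\frac d{T'}\sum y\,x$ over these blocks. For the test prompt put $v=X^\top y/T$, and define

$$\hat f=f_*+\frac MN\sum_{i=1}^N\big(\hat w_{i,0}^\top x_q-f_*\big)\Big((\hat w_{i,1}^\top v)(\hat w_{i,2}^\top v)-\|v\|^2\Big). \tag{3}$$

**Theorem 4** (A Trained Cubic Predictor). *Assume (1) with $\alpha=1$, and let $N/d^2\to\nu>0$. The degree-three predictor (3), which uses the values of $M$ and $\sigma$, has $\mathcal E_{\rm ID}=O(1/d)$ and $\mathcal E_{\rm OOD}=O(1/d)$.*

## 5 Conclusion

For label-polynomial predictors in noisy isotropic regression, optimal in-context benign overfitting needs one more degree than memorization. No number of features or prompts can replace that degree. Positive noise is essential: when $\sigma=0$ and $T\ge d$, least squares has degree one and is exact on every task. The lower bounds do not cover softmax attention whose scores depend on the labels. Whether gradient training finds the optimal predictors remains open.

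## A Related Work

**Retrieval and Learning.** Raventós et al. (2023) observed a task-diversity threshold in in-context regression, and Lu et al. (2025) derived risk asymptotics for linear attention with $M\asymp d$. ICBO added feature selection and introduced the task-level notion studied here. Lin and Lee (2024) analyze the two modes for a Bayes predictor under a mixture prior. Gu et al. (2026) give replica predictions for kernel and feature learners with finite pools. Turnbull and Simon (2026) compare low-degree truncations of the memorizing and generalizing solutions. These works study particular predictors, whereas we optimize both risks over all predictors of a given degree.

**Denoising.** Retrieval resembles denoising under an empirical prior. Farghly et al. (2026) prove obstructions to benign overfitting in diffusion models, driven by small noise levels. Latourelle-Vigeant et al. (2026) study gradient flow for kernel denoisers with order $d$ samples. At polynomial times, their training loss vanishes while the test-time score reverts to that of pure noise. Theorems 1 and 2 identify, for in-context regression, when the analogous collapse is forced on every algorithm. The scale $d^k$ itself is familiar from kernel regression (Ghorbani et al., 2021) and kernel denoising (Urfin et al., 2026).

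**Transfer for Polynomials.** Kalavasis et al. (2024) prove general transfer inequalities and apply them to ICL. For a log-concave target, their basic constant is a power of the largest source-to-target density ratio. That ratio is exponential in $d$ here. Theorem 3 gives the exact polynomial order.

**Techniques.** Lemma 3 is a bound of the type introduced by Bhattacharyya (1946). Its use of orthogonality under a planted law is in the spirit of Schramm and Wein (2022) and Sohn and Wein (2025). The statistic $J$ below is a weighted form of the divergence of Stein (1981). Expressing vanishing orders through differential operators is classical apolarity (Emsalem and Iarrobino, 1995). The constructions use two-point Hermite interpolation and the standard representation of Wick products by imaginary Gaussian noise.

## B Overview of Theory

This appendix reduces the problem to a Gaussian family indexed by $t\in\mathbb R^M$. Appendix C converts risks into bounds on Taylor coefficients in $t$, and Appendix D solves the resulting algebraic problem. Appendices E–G prove the main results. For lower bounds we may assume that the ID risk is finite.

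### B.1 Reduction to a Gaussian Sequence Model

**Lemma 1.** *Without increasing either risk, $f$ can be replaced by $x_q^\top g(X,y;W)$, where $g$ has degree at most $k$ in $y$ and is symmetric in $w_1,\dots,w_M$.*

*Proof.* Given $(X,W)$, the vector $y$ has a density. Finite ID risk therefore makes the coefficients of $f$ square integrable in $(x_q,\xi)$ for almost every $(X,W)$. Put $g=d\,\mathbb E_{x_q,\xi}[f\,x_q]$. Then $x_q^\top g$ is the orthogonal projection of $f$ onto the linear functions of $x_q$. The target $w^\top x_q$ is such a function, so neither risk increases. Now average $g$ over permutations of the pool. Both risks are convex and permutation invariant. ∎

Call $X$ *good* if $\|X\|\le K:=3+\sqrt\tau$. By Lemma 9, this fails with probability at most $e^{-d/2}$.

Condition on $X$. Whiten $y$ by $(XX^\top+\sigma^2I)^{-1/2}$ and express all vectors in the singular bases of $X$. The labels become $u\in\mathbb R^T$, with

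$$u\mid w\sim\mathcal N(Sw,\ I-SS^\top).$$

Here $S$ is rectangular diagonal, with entries $s_i=\varsigma_i/\sqrt{\varsigma_i^2+\sigma^2}$, where $\varsigma_i$ are the singular values of $X$. For good $X$ we have $s_i\le\bar s:=K/\sqrt{K^2+\sigma^2}<1$.

Ridge regression becomes $S^\top u$. Put $J_*=\|S\|_F^2/d$. For good $X$ we have $J_*\ge\|X\|_F^2/(d(K^2+\sigma^2))$, and $\|X\|_F^2/d\to\tau$ in $L^2$. Hence

$$\mathcal L_{\rm OOD}(f_*)=1+\sigma^2-\mathbb EJ_*,\qquad \liminf\mathbb E[\mathbf 1_{\rm good}J_*]>0. \tag{4}$$

### B.2 Interpolating Between Tasks

Fix a good $X$. All constants will be uniform in this choice. For $\|t\|<1/\bar s$, let $p_t$ be the density of $(u,W)$ when $W$ is standard Gaussian and

$$u\mid W\sim\mathcal N\Big(S\sum_jt_jw_j,\ I-\|t\|^2SS^\top\Big).$$

Write $\mathbb E_t$ for its expectation. Then $t=0$ is the OOD law, and $t=e_j$ is the ID law with task $j$. Define

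$$\delta_{\rm ID}=\tfrac1d\,\mathbb E_{e_j}\|g-w_j\|^2,\qquad \delta_{\rm OOD}=\tfrac1d\,\mathbb E_0\|g-S^\top u\|^2 .$$

The first does not depend on $j$. By Lemma 1, $\mathbb E[\mathbf 1_{\rm good}\delta_{\rm ID}]\le\mathcal E_{\rm ID}$, and likewise for OOD. The family has three properties.

- **(P1)** If $P$ has degree $m$, then $\mathbb E_t[P(u)\mid W]$ is a polynomial in $(t,W)$ of degree at most $m$ in $t$. This follows from the Gaussian moment formula, since the mean is linear and the covariance is quadratic in $t$.
- **(P2)** $\int p_t\,dw_j$ does not depend on $t_j$. Indeed, $p_t$ is centered Gaussian with $\operatorname{Cov}(u)=I$ and $\operatorname{Cov}(u,w_j)=t_jS$.
- **(P3)** $p_t=\prod_ip_{t,i}$ is a product over $\max(T,d)$ blocks. Block $i$ contains the $i$th coordinates of $u,w_1,\dots,w_M$, where these exist.

A *statistic of degree $m$* is a function $\psi(u;W)$ that is polynomial of degree at most $m$ in $u$, symmetric in the pool, and square integrable under $p_{e_1}$. Expand it in Hermite polynomials for the law of $u$ given $w_1$. This shows that its monomial coefficients are finite sums of square-integrable functions of $W$ times polynomials in $w_1$. They are therefore integrable against every polynomial in $W$. By (P1),

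$$F_\psi(t)=\mathbb E_t\psi$$

is a symmetric polynomial of degree at most $m$. Derivatives may be taken under the integral, by first integrating over $u$. The same integrability holds for the coordinates of $g$.

## C From Risks to Taylor Coefficients

**Lemma 2.** *At $t\in\{0,e_1,\dots,e_M\}$, every multi-index $\lambda$ with $|\lambda|\le k$ and every $j$ satisfy*

$$\mathbb E_t\Big(\frac{\partial_t^\lambda p_t}{p_t}\Big)^2\le Cd^{|\lambda|},\qquad \mathbb E_t\Big\|\frac{\nabla_{w_j}\partial_t^\lambda p_t}{p_t}\Big\|^2\le Cd^{|\lambda|+1}.$$

*Proof.* By (P3) and Leibniz's rule, the first ratio is a sum over the $O(d^{|\lambda|})$ assignments of derivatives to blocks. Each term is a product of factors $\partial_t^{\lambda'}p_{t,i}/p_{t,i}$, one for each block that receives a derivative. These factors are independent and have mean zero.

Each factor is a polynomial of bounded degree in boundedly many standard Gaussian variables. Its coefficients are bounded, because the conditional variance of $u_i$ is at least $1-\bar s^2$. Thus every term has bounded second moment. It is orthogonal to all other terms except the boundedly many that use the same set of blocks. This gives the first bound.

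For coordinate $i$ of the second ratio, block $i$ receives one more derivative. The same argument gives $Cd^{|\lambda|}$, and we sum over $i\le d$. ∎

Define the *weight* of a multi-index by

$$\omega(\lambda)=|\lambda|-\alpha\,\#\{j\ge2:\lambda_j>0\}.$$

**Lemma 3.** *For a statistic $\psi$ of degree $k$, every $\lambda$ and every integer $a\ge1$ satisfy*

$$|\partial^\lambda F_\psi(e_1)|^2\le Cd^{\omega(\lambda)}\,\mathbb E_{e_1}\psi^2,\qquad |\partial_1^aF_\psi(0)|^2\le Cd^{a-\alpha}\,\mathbb E_0\psi^2 .$$

*Proof.* Derivatives of order above $k$ vanish. Otherwise let $\Lambda_\lambda=\partial_t^\lambda p_t/p_t$ at $t=e_1$, so that $\partial^\lambda F_\psi(e_1)=\mathbb E_{e_1}[\psi\Lambda_\lambda]$. Let $I=\{j\ge2:\lambda_j>0\}$ and $r=|I|$.

Under $p_{e_1}$, the vectors $w_2,\dots,w_M$ are independent of one another and of $(u,w_1)$. The function $\Lambda_\lambda$ depends only on $(u,w_1,(w_j)_{j\in I})$. By (P2), its average over any $w_j$ with $j\in I$ is zero.

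For each $r$-subset of $\{2,\dots,M\}$, take one copy of $\Lambda_\lambda$ with $I$ relabelled as that subset. These copies are pairwise orthogonal. By symmetry, they have equal norms and equal inner products with $\psi$. Bessel's inequality gives

$$\binom{M-1}r\,|\partial^\lambda F_\psi(e_1)|^2\le\mathbb E_{e_1}\Lambda_\lambda^2\cdot\mathbb E_{e_1}\psi^2 .$$

Now apply Lemma 2 and (1). At $t=0$, argue in the same way with the $M$ orthogonal functions $\partial_{t_j}^ap_t/p_t$. ∎

We measure the predictor's response to its labels by

$$J=\frac1d\sum_{i\le\min(T,d)}s_i\,\partial_{u_i}g_i .$$

**Lemma 4.** *$J$ is a statistic of degree $k-1$, and*

$$\mathbb E_0J=\tfrac1d\,\mathbb E_{\rm OOD}[\langle g,w\rangle\mid X],\qquad \mathbb E_{e_1}J^2\le C\delta_{\rm ID},\qquad \mathbb E_0(J-J_*)^2\le C\delta_{\rm OOD}.$$

*Proof.* Gaussian integration by parts gives $\mathbb E_0J=\mathbb E_0\langle g,S^\top u\rangle/d$. Under the OOD law, $S^\top u=\mathbb E[w\mid u,W]$, which proves the identity.

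By Cauchy–Schwarz, $J^2\le d^{-1}\sum_i\|\nabla_ug_i\|^2$. Apply Lemma 8 to $g_i-w_{1,i}$, conditionally on $W$, to get the first inequality. For the second, repeat this under $p_0$ with $g-S^\top u$, whose response is $J-J_*$. ∎

## D Solving the Interpolation Problem

Let $\mathcal P$ be the space of symmetric polynomials of degree at most $k-1$ in $t_1,\dots,t_k$. It does not depend on $d$. For nonzero $F\in\mathcal P$, put

$$\operatorname{ord}F=\min\{\omega(\lambda):\partial^\lambda F(e_1)\ne0\}.$$

**Lemma 5.** *Every nonzero $F\in\mathcal P$ has $\operatorname{ord}F\le B_k$.*

*Proof.* A nonzero constant has order zero. Otherwise, let $r\in\{1,\dots,k-1\}$ be the largest number of variables in a monomial of $F$. Among the monomials with $r$ variables, choose one of least total degree. Write its exponents as $n=\lambda_1\ge\dots\ge\lambda_r$, and put $L=\lambda_2+\dots+\lambda_r$. View $F$ as a polynomial in $t_2,\dots,t_k$ with coefficients in $\mathbb R[t_1]$.

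By symmetry, the coefficient of $t_2^{\lambda_1}\cdots t_{r+1}^{\lambda_r}$ is nonzero. By maximality of $r$, it is constant, so it does not vanish at $t_1=1$. Hence

$$\operatorname{ord}F\le n+L-r\alpha\le r(n-\alpha).$$

Next let $P(t_1)$ be the coefficient of $t_2^{\lambda_2}\cdots t_r^{\lambda_r}$. It has degree at most $k-1-L$ and contains $t_1^n$. By minimality, it contains no $t_1^a$ with $1\le a<n$. Thus $P'$ is nonzero and divisible by $t_1^{n-1}$, so its multiplicity at $1$ is at most $k-1-L-n$. It follows that $P^{(a)}(1)\ne0$ for some $a\le k-L-n$, and

$$\operatorname{ord}F\le a+L-(r-1)\alpha\le k-n-(r-1)\alpha .$$

Together, the two bounds give $\operatorname{ord}F\le b_k(n,r)$. ∎

**Proposition 1.** *Every statistic $\psi$ of degree $k-1$ satisfies $(\mathbb E_0\psi)^2\le Cd^{B_k}\,\mathbb E_{e_1}\psi^2$.*

*Proof.* By Lemma 5, the sum of $|\partial^\lambda F(e_1)|$ over all $\lambda$ with $|\lambda|<k$ and $\omega(\lambda)\le B_k$ is a norm on $\mathcal P$. This space is finite dimensional, so $|F(0)|$ is at most a constant times that norm. Apply this to $F_\psi(t_1,\dots,t_k,0,\dots,0)$ and use Lemma 3. ∎

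The full frontier also uses the constraints at the origin.

**Lemma 6.** *Let $0<\beta\le A_k$ and $\gamma>0$. Suppose $F\in\mathcal P$ satisfies $F(0)=1$, $\operatorname{ord}F\ge\beta$, and $\partial_1^aF(0)=0$ for all integers $1\le a<\gamma+\alpha$. Then some positive integers $n,r$ satisfy $b_k(n,r)\ge\beta$ and $n\ge\gamma+\alpha$.*

*Proof.* Put $\ell_j=k-\lceil\beta+j\alpha\rceil$, so that

$$\lfloor i\alpha\rfloor\le\ell_j-\ell_{j+i}\le\lceil i\alpha\rceil. \tag{5}$$

Call $(n,r)$ *admissible* if $b_k(n,r)\ge\beta$. This is equivalent to

$$n\le\ell_{r-1}\quad\text{and}\quad rn+\ell_r\ge k. \tag{6}$$

An admissible pair exists by Lemma 5, so $1\le\ell_0\le k-1$. By (2), $\ell_0+\ell_1\ge k-1$.

Homogenize $F$ as $\tilde F(t_0,t)=t_0^{k-1}F(t/t_0)$, and put $D_j=\partial_0+\partial_j$. Expanding $D_1^a$ and using the conditions at the origin gives

$$\partial_0^{k-1-a}D_1^a\tilde F=(k-1)!\qquad\text{if }0\le a\le k-1\text{ and }a<\gamma+\alpha. \tag{7}$$

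Suppose a polynomial of degree at most $e$ vanishes to order $m$ at $e_1$. Its degree-$e$ homogenization is a combination of the terms $t_0^{e-|\lambda|}(t-t_0e_1)^\lambda$ with $|\lambda|\ge m$. Since $D_1$ annihilates $t-t_0e_1$, the homogenization is annihilated by $D_1^{e-m+1}$.

Because $\operatorname{ord}F\ge\beta$, the polynomial $F$ vanishes at $e_1$ to order at least $\lceil\beta\rceil$, and $\partial_2F$ vanishes there to order at least $\lceil\beta+\alpha\rceil-1$. Therefore

$$D_1^{\ell_0}\tilde F=0,\qquad \partial_2D_1^{\ell_1}\tilde F=0. \tag{8}$$

*Case 1: $\ell_0+\ell_1\ge k$.* The pair $(\ell_0,1)$ is admissible. By (7) and (8), $\ell_0\ge\gamma+\alpha$.

*Case 2: $\ell_0+\ell_1=k-1$.* By symmetry, $D_2^{\ell_0}\tilde F=0$. Combining this with the second identity in (8),

$$0=D_2^{\ell_0}D_1^{\ell_1}\tilde F=\partial_0^{\ell_0}D_1^{\ell_1}\tilde F .$$

By (7), $\ell_1\ge\gamma+\alpha$. It remains to find an admissible pair with $n=\ell_1$.

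Suppose there is none, and let $(n,r)$ be admissible. In the present case (6) excludes $r=1$, so $n<\ell_1$. Since $(\ell_1,2)$ is not admissible,

$$2\ell_1+\ell_2\le k-1=\ell_0+\ell_1. \tag{9}$$

This also excludes $r=2$. Hence $r\ge3$, and

$$\alpha<n\le\ell_{r-1}\le\ell_2\le\ell_0-\ell_1\le\lceil\alpha\rceil .$$

So $n=\ell_{r-1}=\ell_2=\lceil\alpha\rceil$. Using $\ell_1\ge n+1$ in (9), and then (6), we get

$$3n+3\le k\le rn+\ell_r. \tag{10}$$

If $\alpha\ge1$, then (5) gives $\ell_3<\ell_2$ and $\ell_3\le1$. Thus $r=3$, which contradicts (10).

If $\alpha<1$, then $n=1$. By (9) and (5), $2\le\ell_1\le\ell_0-\ell_2\le\lceil2\alpha\rceil$. So $2\alpha>1$, which gives $\ell_4<\ell_2$ and $r\le4$. Then $rn+\ell_r\le5$, again contradicting (10). ∎

## E Proofs of the Lower Bounds

**Proof of Theorem 1(a).** Fix a good $X$, and define

$$G(t)=-\frac1d\int\langle g,\nabla_{w_2}p_t\rangle\,du\,dW,\qquad H(\theta)=G\big((1-\theta)e_1+\theta e_2\big).$$

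By (P1), $H$ is a polynomial of degree at most $k$. Integration by parts shows that replacing $g$ by $w_1$ gives $G\equiv0$, and replacing it by $w_2$ gives $G\equiv1$. For $0\le a\le k$, it follows that

$$H^{(a)}(0)=-\tfrac1d\,\mathbb E_{e_1}\langle g-w_1,V_2\rangle,\qquad V_j=\frac{\nabla_{w_j}(\partial_{t_j}-\partial_{t_1})^ap_t}{p_t}\Big|_{t=e_1}.$$

For $j\ge2$, the vector $V_j$ depends only on $(u,w_1,w_j)$. Its average over $w_j$ is zero, because its numerator is a gradient in $w_j$. So $V_2,\dots,V_M$ are orthogonal. Symmetry, Bessel's inequality and Lemma 2 give the first bound below. At $\theta=1$, subtract $w_2$ from $g$ instead. Cauchy–Schwarz and Lemma 2 then give the second:

$$|H^{(a)}(0)|^2\le Cd^{a-\alpha}\delta_{\rm ID},\qquad |(H-1)^{(a)}(1)|^2\le Cd^a\delta_{\rm ID}. \tag{11}$$

Let $m=\min\{k,\lfloor A_k+\alpha\rfloor\}$. Then $m-\alpha\le A_k$. Also $k-m\le A_k$: if $m<k$, then $m+1-\alpha>A_k$, and we take $n=m+1$ in the definition of $A_k$.

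Consider the numbers $H^{(a)}(0)$ for $0\le a\le m$, and $(H-1)^{(a)}(1)$ for $0\le a\le k-m$. They cannot all vanish for any $H$ of degree at most $k$. If they did, $H'$ would have $k$ zeros counted with multiplicity, so $H$ would be constant, although $H(0)=0$ and $H(1)=1$.

The vector of these numbers thus lies in a fixed affine subspace that misses the origin, and its squared norm is at least $c$. By (11), $c\le Cd^{A_k}\delta_{\rm ID}$. Averaging over good $X$ proves the bound. Attainment is shown in Appendix F. ∎

**Proof of Theorem 1(b).** By Lemma 4 and Cauchy–Schwarz,

$$\Pr(\text{good})-\mathbb E[\mathbf 1_{\rm good}\,\mathbb E_0J]=\tfrac1d\,\mathbb E_{\rm OOD}[\mathbf 1_{\rm good}\langle w-g,w\rangle]\le\sqrt{\mathcal L_{\rm OOD}-\sigma^2}.$$

For good $X$, Proposition 1 and Lemma 4 give $|\mathbb E_0J|\le C\sqrt{d^{B_k}\delta_{\rm ID}}$. Jensen's inequality finishes the proof. ∎

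**Proof of necessity in Theorem 2.** Theorem 1(a) gives $\beta\le A_k$. Define $F_d\in\mathcal P$ by

$$F_d(t_1,\dots,t_k)=\mathbb E\big[\mathbf 1_{\rm good}\,F_J(t_1,\dots,t_k,0,\dots,0)\big].$$

Apply Lemmas 3 and 4 to $J$ at $e_1$ and to $J-J_*$ at $0$, and average over $X$. This gives

$$\partial^\lambda F_d(e_1)\to0\ \text{ if }\omega(\lambda)<\beta,\qquad \partial_1^aF_d(0)\to0\ \text{ if }1\le a<\gamma+\alpha .$$

By Lemma 4 and (4), $\liminf F_d(0)>0$. The polynomials $F_d/F_d(0)$ therefore satisfy the finitely many linear conditions of Lemma 6 with error tending to zero. A linear map on a finite-dimensional space has closed image, so some $F\in\mathcal P$ satisfies them exactly. Lemma 6 supplies $n$ and $r$. ∎

## F Proofs of the Upper Bounds

Write $Z=O_*(h)$ if $\|Z\|_{L^p}=O(h)$ for every fixed $p<\infty$. Such bounds multiply, by Hölder's inequality. The constructions treat the tasks symmetrically, so for the ID risk we take the test task to be $w_1$. Call $j$ *inactive* if $w_j$ did not generate the test prompt.

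Let $\zeta_1,\dots,\zeta_M$ be independent standard Gaussian vectors, included in $\xi$. Put

$$\tilde w_j=w_j+\mathrm i\zeta_j,\qquad z_j=\tilde w_j^\top v,\qquad v=X^\top y/T .$$

Each $z_j$ is linear in $y$. By Lemma 10, $z_j=O_*(d^{-1/2})$ for inactive $j$, and $z_1-1=O_*(d^{-1/2})$ under the ID law.

Conditionally on all other variables, the inactive $\tilde w_j$ are independent. The law of each is unchanged by multiplication by a unit complex number. Hence distinct monomials in the inactive $z_j$ are conditionally orthogonal, and a polynomial in an inactive $\tilde w_j$ with no constant term has conditional mean zero.

### F.1 The Memory

Let $0<\beta\le A_k$, $m=\lceil\beta\rceil$ and $a=k+1-m$. By (2), $a\ge\beta+\alpha$. Define

$$\phi(z)=\frac{\int_0^z\theta^{a-1}(1-\theta)^{m-1}d\theta}{\int_0^1\theta^{a-1}(1-\theta)^{m-1}d\theta},\qquad R=\operatorname{Re}\sum_{j=1}^M(\tilde w_j^\top x_q)\,\phi(z_j).$$

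The polynomial $\phi$ has degree $k$ and is divisible by $z^a$. Also, $\phi-1$ is divisible by $(z-1)^m$.

The inactive summands are conditionally independent and centered, and each is $O_*(d^{-a/2})$. Under the ID law, the first summand has real part $w_1^\top x_q+O_*(d^{-m/2})$. Thus

$$\mathbb E_{\rm OOD}R^2=O(d^{\alpha-a}),\qquad \mathbb E_{\rm ID}(R-w_1^\top x_q)^2=O(d^{\alpha-a}+d^{-m})=O(d^{-\beta}). \tag{12}$$

Taking $\beta=A_k$ shows that Theorem 1(a) is attained. If $A_k=0$, the zero predictor attains it.

### F.2 The Gate

We next build a polynomial that switches ridge regression off on known tasks. With $[\theta^{k-1}]$ denoting coefficient extraction, let

$$\pi_n(s)=e^{-s}\sum_{i=0}^{n-1}\frac{s^i}{i!},\qquad Q(z)=(k-1)!\,[\theta^{k-1}]\ e^\theta\prod_{j=1}^M\pi_n(\theta z_j).$$

Then $Q$ has degree at most $k-1$. For example, $Q=1-\sum_jz_j^2$ when $k=3$ and $n=2$.

**Lemma 7.** *Let $n>\alpha$ and $r\ge1$ be integers, and let $Y=O_*(1)$ be a function of the test prompt. Then*

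$$\mathbb E_{\rm OOD}|Y(Q-1)|^2=O(d^{\alpha-n}),\qquad \mathbb E_{\rm ID}|YQ|^2=O(d^{-b_k(n,r)}).$$

*Proof.* We have $\pi_n(s)=1+O(s^n)$. So $Q(0)=1$, and every variable that occurs in a monomial of $Q$ has exponent at least $n$. The coefficients are bounded independently of $M$, and there are $O(M^h)$ monomials with $h$ variables. Orthogonality bounds the first expectation by

$$C\sum_{h=1}^{k-1}M^hd^{-hn}=O(d^{\alpha-n}).$$

For the second, write $z_1=1+\eta$. Then

$$e^\theta\pi_n(\theta z_1)=e^{-\theta\eta}\sum_{i=0}^{n-1}\frac{(\theta+\theta\eta)^i}{i!}.$$

In every term of this series, the power of $\theta$ exceeds the power of $\eta$ by at most $n-1$. Hence every monomial of $Q$, written in $(\eta,z_2,\dots,z_M)$, has total degree at least $k-n$. If it contains $h$ of the variables $z_2,\dots,z_M$, its degree is also at least $hn$. The coefficients are again bounded.

Group the terms by their monomial in $z_2,\dots,z_M$. Orthogonality gives

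$$\mathbb E_{\rm ID}|YQ|^2\le C\sum_{h=0}^{k-1}d^{\,h\alpha-\max\{k-n,\ hn\}} .$$

For $h\le r-1$, the exponent is at most $-(k-n-(r-1)\alpha)$. For $h\ge r$, it is at most $-r(n-\alpha)$. ∎

**Proof of sufficiency in Theorem 2.** Take

$$f=R+f_*\operatorname{Re}Q .$$

This has degree at most $k$. We have $n>\alpha$ because $\gamma>0$, and $n<a$ because $\beta\le k-n$. Lemma 7 with $Y=f_*$, together with (12), gives $\mathcal E_{\rm ID}=O(d^{-\beta})$ and $\mathcal E_{\rm OOD}=O(d^{\alpha-n})=O(d^{-\gamma})$. ∎

### F.3 Proof of Theorem 4

Let $Z_i$ be the $i$th summand in (3). Given the pool and the test prompt, the $Z_i$ are independent and identically distributed. The three block estimators are independent and unbiased given their task. The conditional mean of $\hat f$ is therefore

$$\bar f=f_*+\sum_{j=1}^M(w_j^\top x_q-f_*)\big((w_j^\top v)^2-\|v\|^2\big).$$

Given the test prompt, the inactive summands are independent. They are centered, because odd Gaussian moments vanish and $\mathbb E_{w_j}(w_j^\top v)^2=\|v\|^2$. Each is $O_*(1/d)$, so their sum has second moment $O(M/d^2)=O(1/d)$.

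Under the ID law, the first summand is $w_1^\top x_q-f_*+O_*(d^{-1/2})$. Hence both excess risks of $\bar f$ are $O(1/d)$.

By Lemma 10, $Z_i=O_*(1/d)$ when training prompt $i$ uses an inactive task. Otherwise $Z_i=O_*(1)$, and this happens with probability at most $1/M$. Under either test law,

$$\mathbb E(\hat f-\bar f)^2\le\frac{M^2}N\,\mathbb EZ_1^2\le C\,\frac{M^2}N\Big(\frac1M+\frac1{d^2}\Big)=O(1/d).\qquad∎$$

## G Proofs of Corollary 1 and Theorem 3

We use three facts about the exponents. First, $\max_nb_k(n,1)_+=A_{k-1}\le A_k$. Second, taking $n$ nearest to $(k+1+\alpha)/2$ gives $A_k\ge(k-\alpha)/2$, also for $k=0$. Third, averaging the two terms of $b_k(n,r)$ with weights $1/(r+1)$ and $r/(r+1)$ gives

$$b_k(n,r)\le\frac{r(k-r\alpha)}{r+1}=\frac{k-\alpha}2+\frac{(r-1)\big(k-(2r+1)\alpha\big)}{2(r+1)}. \tag{13}$$

**Proof of Corollary 1.** For item 2, take $\gamma=\beta$ in Theorem 2. Its conditions imply $\beta\le\min\{n-\alpha,k-n\}\le A_{k-1}$. The converse follows with $r=1$. Item 1 follows from item 2, Theorem 1 and (4).

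The lower bound in item 3 is Theorem 1. It is attained by Theorem 2 if $\min\{A_k,B_k\}>0$, and by $f_*$ otherwise.

If $k\le5\alpha-3$ and $r\ge2$, the right side of (13) is at most $(k-\alpha-1)/2\le A_{k-1}$. So $B_k=A_{k-1}$.

If $k\ge5\alpha+4$, put $\beta=A_k\ge2\alpha+2$ and $m=\lceil\beta\rceil$. Then $2(m-1-\alpha)\ge\beta$, and (2) gives $k+1-m-\alpha\ge\beta$. So $B_k\ge b_k(m-1,2)\ge A_k$. ∎

**Proof of Theorem 3.** Fix a good $X$, and write polynomials in the variable $u$. Put

$$\|P\|_W^2=\frac1M\sum_j\mathbb E_{e_j}[P^2\mid W].$$

On polynomials of degree at most $k$, let $\psi_W$ represent the functional $P\mapsto\mathbb E_0[P\mid W]$ in this inner product. Put $\kappa=\|\psi_W\|_W^2=\mathbb E_0[\psi_W\mid W]$.

The representer is continuous and symmetric in the pool. So $\psi=\psi_W\mathbf 1_{\kappa\le L}$ is a statistic of degree $k$, with

$$\mathbb E_0\psi=\mathbb E_{e_1}\psi^2=\mathbb E[\kappa\mathbf 1_{\kappa\le L}].$$

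Apply Proposition 1 with $k+1$ in place of $k$, and let $L\to\infty$. This gives $\mathbb E[\kappa\mid X]\le Cd^{B_{k+1}}$.

For fixed $W$ and $P$, the Hermite expansion and repeated use of Lemma 8 give

$$\mathbb E_0P^2=\sum_\lambda\frac{(\mathbb E_0\partial_u^\lambda P)^2}{\lambda!}\le\kappa\sum_\lambda\|\partial_u^\lambda P\|_W^2\le C\kappa\|P\|_W^2 .$$

Thus $\mathcal K\le C\kappa$ for good $X$, and Markov's inequality proves the upper bound.

For the lower bound, take $P=1$ if $B_{k+1}=0$. Otherwise take $P=\operatorname{Re}Q$, built with $k+1$ in place of $k$ and a pair $(n,r)$ attaining $B_{k+1}$. Apply Lemma 7 with $Y=1$, and then Markov's inequality. Given $(X,W,\zeta)$, the OOD second moment of $P$ tends to one in probability, and its ID second moment is $O_P(d^{-B_{k+1}})$.

Finally, (13) gives

$$b_k(n,r)\le k+2\alpha-\frac{k+\alpha}{r+1}-(r+1)\alpha\le k+2\alpha-2\sqrt{\alpha k}.$$

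The choice $n=\lceil\sqrt{\alpha k}\rceil$, $r=\lceil\sqrt{k/\alpha}\rceil$ gives $b_k(n,r)\ge k-2\sqrt{\alpha k}-1-\alpha$. ∎

## H Helper Lemmas

**Lemma 8.** *If $u$ is Gaussian with covariance at least $(1-\bar s^2)I$ and $\deg P\le k$, then $\mathbb E\|\nabla P(u)\|^2\le k(1-\bar s^2)^{-1}\,\mathbb EP(u)^2$.*

*Proof.* For standard Gaussian $u$, the Hermite components $P_m$ satisfy $\mathbb E\|\nabla P\|^2=\sum_{m\le k}m\,\mathbb EP_m^2$. An affine change of variables gives the general case. ∎

**Lemma 9** (Davidson and Szarek, 2001, Theorem II.13). *For $h\ge0$, $\Pr(\|X\|>1+\sqrt{T/d}+h)\le e^{-dh^2/2}$.*

**Lemma 10.** *Let $\hat w=\frac d{T'}\sum_iy_ix_i$ be formed from $T'\asymp d$ demonstrations of a fixed task $w$. Then $\mathbb E\hat w=w$, and for every fixed vector $e$,*

$$\|(\hat w-w)^\top e\|_{L^p}\le C_p\big(1+\|w\|/\sqrt d\big)\|e\|. \tag{14}$$

*For a test prompt with task $w\sim\mathcal N(0,I)$, and an independent $w'\sim\mathcal N(0,I)$,*

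$$\|v\|,\ \ w^\top v-1,\ \ w'^\top v=O_*(d^{-1/2}),\qquad \|x_q\|,\ \ w^\top x_q,\ \ w'^\top x_q,\ \ f_*=O_*(1).$$

*Proof.* The variables $y_i\,x_i^\top e$ are independent, with mean $w^\top e/d$. Their $L^p$ norms are at most $C_p(1+\|w\|/\sqrt d)\|e\|/\sqrt d$. By the Marcinkiewicz–Zygmund inequality, a sum of $T'$ independent centered variables has $L^p$ norm at most $C_p\sqrt{T'}$ times their largest $L^p$ norm, for $p\ge2$. This proves (14).

Taking $T'=T$ and $e=w/d$ gives $w^\top v=\|w\|^2/d+O_*(d^{-1/2})=1+O_*(d^{-1/2})$. Lemma 9 gives $\|v\|\le\|X\|\|y\|/T=O_*(d^{-1/2})$. The bounds on $\|x_q\|$ and the other inner products follow from Gaussian moments after conditioning. Finally, $f_*$ is a conditional expectation of $w^\top x_q$. ∎
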